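# The optimal number of projections and rescalings for conic feasibility problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Projection and rescaling algorithms look for a point in $L\cap\Omega$, where $L$ is a linear subspace and $\Omega$ is the interior of a symmetric cone of rank $r$. Their known bounds allow a power of $r$ projections for each rank-one rescaling. We show that one projection per rescaling is enough. Let $\delta_\infty$ be the largest determinant of a solution with operator norm one. Every feasible problem is solved by a ratio test algorithm with at most $6\log_2(1/\delta_\infty)$ rank-one rescalings and at most one further projection. An accelerated variant also attains the iteration bound of short-step interior point methods. Over semidefinite cones of unrestricted rank, every deterministic algorithm needs $\frac18\log_2(1/\delta_\infty)-2$ projections in the worst case, even if arbitrary rescalings are free. Orthants are strictly easier: when only projections and rank-one rescalings are counted, their deterministic worst-case complexity is $\Theta(\log(1/\delta_\infty)/\log\log(1/\delta_\infty))$.

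**Keywords** Projection and rescaling · Symmetric cones · Rank-one updates · Oracle complexity

**Mathematics Subject Classification** 90C25 · 90C22 · 90C60

## 1 Introduction

Let $\Omega$ be the interior of a symmetric cone of rank $r$ in a space $V$, and let $L\subseteq V$ be a linear subspace. This paper concerns the problem

$$\text{find } x\in L\cap\Omega. \tag{1}$$

For a feasible problem, put

$$\delta_\infty=\max\{\det x: x\in L\cap\Omega,\ \|x\|=1\},\qquad D=\ln(1/\delta_\infty),$$

where $\|x\|$ is the largest absolute value of an eigenvalue of $x$.

Chubanov's method for the orthant [2], refined by Roos [3], projects repeatedly onto $L$ until it finds a solution or a direction in which all solutions are small. In the second case it stretches that direction and continues. Extensions to symmetric cones appear in [4–6]. Peña and Soheili [4] need $O(D)$ rescalings, each preceded by $O(r^2)$ projections, or $O(r^{3/2})$ for the orthant.

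Zhang, Roos and Bai [1] adopt $\delta_\infty$ for symmetric cones. Following [2, 3], they also carry the iterate across rescalings and charge the *slow* iterations, which change it, to the *fast* ones, which trigger a rescaling. They state a total of $O(r^3+r^2D)$ iterations for a von Neumann procedure. For their accelerated procedures, which restart each time, they state $O(r^{3/2}D)$.

This accounting raises a question. How far can the number of projections per rescaling be reduced, and what is the complexity of (1) as a function of $\delta_\infty$ alone?

Interior point methods give a partial answer. The damped Newton method needs $O(1+D)$ projections [8], but it rescales in all directions at every step. On the orthant, Karmarkar's partial updating reduces this to $O(\sqrt r)$ rank-one changes per step on average [7]. Later methods with few rank-one changes [9–12] are analyzed in terms of $r$ times an accuracy parameter, which can be far larger than $D$.

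In this paper we determine the deterministic complexity up to constant factors.

- For every symmetric cone, $6\log_2(1/\delta_\infty)$ rank-one rescalings and one more projection than that suffice (Theorem 1). The projections can be reduced further while keeping $O(D)$ rescalings (Theorem 2).
- For semidefinite cones of large rank, deterministic algorithms need order $D$ projections, whatever rescalings they use (Theorem 3).
- For orthants, the optimal deterministic total of projections and rank-one rescalings has order $D/\log D$ (Theorem 4).

Our algorithms do not wait for a cut. They rescale as soon as the iterate reaches the boundary of a box, and they may shrink a direction as well as stretch it. A single potential pays for all the steps. It is a logarithmic barrier minus a penalty for the mismatch between a dual point and the current scaling. Obozov and Gasnikov [13] use a penalty of this kind in a cutting plane method.

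## 2 Preliminaries

The space $V$ is a Euclidean Jordan algebra with identity $e$, trace inner product and Frobenius norm $\|\cdot\|_F$. We write $x\succ0$ for $x\in\Omega$ and $x\succeq0$ for $x\in\overline\Omega$. The orthogonal projection onto a subspace $U$ is $P_U$.

For $u\in\Omega$, let $Q_ux=2u\circ(u\circ x)-u^2\circ x$. A *scaling* is a product of such maps. We use the following standard facts [15].

- $Q_u$ is self-adjoint, maps $\Omega$ onto itself and has inverse $Q_{u^{-1}}$. Its eigenvalues are among the products $\lambda_i(u)\lambda_j(u)$.
- If $u=\sum u_ic_i$ and $x=\sum x_ic_i$ in one Jordan frame, then $Q_ux=\sum u_i^2x_ic_i$ and $Q_uQ_x=Q_{u\circ x}$.
- Every scaling $g$ satisfies $gg^*=Q_{ge}$ and $\det(gx)=\det(ge)\det x$.
- If $0\prec x\preceq x'$, then $\det x\le\det x'$ and $x'^{-1}\preceq x^{-1}$.

The arithmetic-geometric mean inequality for the eigenvalues of $Q_{s^{1/2}}x$ gives

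$$\det s\,\det x\le(\langle s,x\rangle/r)^r\qquad(s,x\in\Omega). \tag{2}$$

For a primitive idempotent $c$ and $\rho>0$, put

$$T_{c,\rho}=Q_{e+(\sqrt\rho-1)c}.$$

On the orthant this multiplies one coordinate by $\rho$. We use these maps, as in [4], because the Jordan multiplications used in [1] need not preserve the cone. For example, the Jordan product of $\operatorname{diag}(2,1)$ with the all-ones matrix is indefinite. No result of [1] is needed below.

An algorithm holds a scaling $g$, initially the identity $I$. A *rank-one rescaling* replaces $g$ by $T_{c,\rho}g$. A *projection* evaluates $P_{gL}y$ at a chosen $y$, and this is the only access to $L$. Arithmetic is exact, and other computations are not counted.

Section 3 introduces the potential and two elementary steps. Section 4 builds two algorithms from them. Section 5 contains the upper bounds, the lower bounds and a comparison with earlier methods.

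## 3 Basic Procedure

Fix $\kappa\in(0,1)$ and define

$$s(\lambda)=1+\kappa-\kappa\lambda,\qquad h(\lambda)=\ln s(\lambda)-\tfrac\kappa2(1-\lambda^2).$$

Then $h(1)=0$ and

$$h'(\lambda)=(\lambda-1)(1-\kappa\lambda)\frac{\kappa}{s(\lambda)}. \tag{3}$$

Hence $s>0$ and $h\ge0$ on $[0,1/\kappa]$.

Write $s(y)=(1+\kappa)e-\kappa y$. We call a pair $(g,y)$ *admissible* if

$$0\preceq y\preceq e/\kappa,\qquad g^*s(y)-e\in L^\perp .$$

Its potential is

$$\Phi(g,y)=\ln\det(ge)+\tfrac\kappa2\,(r-\|y\|_F^2).$$

The pair $(I,e)$ is admissible and has potential zero.

**Lemma 1** *Let $(g,y)$ be admissible, and let $x\in L\cap\Omega$ satisfy $\langle e,x\rangle\le r$. Then $\langle s(y),gx\rangle\le r$ and $\Phi(g,y)\le-\ln\det x$. In particular, $\Phi(g,y)\le D$.*

*Proof* Admissibility gives $\langle s(y),gx\rangle=\langle e,x\rangle\le r$. By (2), $\det s(y)\det(ge)\det x\le1$. The claim follows from

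$$\Phi(g,y)=\ln\det(ge)+\ln\det s(y)-\sum_ih(\lambda_i(y)).\qquad\square$$

We change a pair in two ways.

**Lemma 2** *Let $(g,y)$ be admissible.*

(a) *(Move.) Let $v\in(gL)^\perp$ and $0\preceq y-v\preceq e/\kappa$. Then $(g,y-v)$ is admissible, and $\Phi$ changes by $\kappa(\langle y,v\rangle-\frac12\|v\|_F^2)$.*

(b) *(Reset.) Let $\lambda c$ be a term of a spectral decomposition of $y$. Let $\lambda'\in[0,1/\kappa]$ and $\rho=s(\lambda)/s(\lambda')$. Then $(T_{c,\rho}g,\ y+(\lambda'-\lambda)c)$ is admissible, and $\Phi$ changes by $h(\lambda)-h(\lambda')$.*

*Proof* For (a), note that $g^*v\in L^\perp$ and expand $\|y-v\|_F^2$.

For (b), the new point $y'$ satisfies $T_{c,\rho}s(y')=s(y)$, so $g^*s(y)$ is unchanged. The potential changes by $\ln\rho+\frac\kappa2(\lambda^2-\lambda'^2)=h(\lambda)-h(\lambda')$. $\square$

## 4 Main Procedure

### 4.1 A Ratio Test Algorithm

Take $\kappa=1/3$. The iterate moves towards its projection for as long as its eigenvalues stay in $[0,3]$.

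> **Algorithm 1**
>
> Initialize $g=I$, $y=e$, and repeat:
>
> 1. Compute $z=P_{gL}y$. If $z\succ0$, return $g^{-1}z$.
> 2. Replace $y$ by $y+\alpha(z-y)$, with the largest $\alpha\in[0,1]$ that keeps $0\preceq y\preceq3e$.
> 3. Write $y=\sum\lambda_ic_i$. For every $\lambda_i=0$, set $g\leftarrow T_{c_i,4/3}\,g$. For every $\lambda_i=3$, set $g\leftarrow T_{c_i,1/3}\,g$. Replace these eigenvalues of $y$ by $1$.

Each iteration starts with $0\prec y\prec3e$. Thus $\alpha$ is determined by the smallest eigenvalues of $Q_{y^{-1/2}}z$ and $Q_{(3e-y)^{-1/2}}(3e-z)$.

**Proposition 1** *In Algorithm 1 the pair $(g,y)$ stays admissible and $\Phi$ never decreases. Every completed iteration makes a rank-one rescaling, and every such rescaling increases $\Phi$ by more than $(\ln2)/6$.*

*Proof* Step 2 is a move with $v=\alpha(y-z)$. It changes $\Phi$ by $\kappa(\alpha-\alpha^2/2)\|y-z\|_F^2\ge0$.

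If $\alpha<1$, the new $y$ has an eigenvalue $0$ or $3$. If $\alpha=1$, then $y=z\in\overline\Omega\setminus\Omega$ has an eigenvalue $0$. Step 3 consists of resets with $\lambda'=1$. Each gains $h(0)=\ln\frac43-\frac16>0.12$ or $h(3)=\frac43-\ln3>0.23$, whereas $(\ln2)/6<0.116$. $\square$

### 4.2 An Accelerated Algorithm

To make one projection pay for many rescalings, we keep $y$ close to $gL+\mu\,ge$ and decrease $\mu$. This requires many small resets. We record them in an auxiliary map $g$ and never project onto $gL$. The scaling used for projections is a second map $\hat g$, which follows $g$ lazily.

Take $\kappa=9/10$ and $\eta=1/100$. The constants in this subsection are not optimized.

> **Algorithm 2**
>
> Initialize $g=\hat g=I$, $y=e$, $\mu=1$, and repeat:
>
> 1. Let $H=\hat gg^{-1}$ and $z=P_{\hat gL}Hy$. If $z\succ0$, return $\hat g^{-1}z$.
> 2. Let $\Pi=H^*(I-P_{\hat gL})H$, $d=\mu\,ge$ and $\theta=\eta/\|\Pi d\|_F$. Set $y\leftarrow y-\Pi(y-(1-\theta)d)$ and $\mu\leftarrow(1-\theta)\mu$.
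> 3. Reset each eigenvalue of $y$ outside $[0.98,1.02]$ to the nearest endpoint, changing $g$ as in Lemma 2(b).
> 4. Write $\hat gg^{-1}e=\sum\beta_ic_i$. For every $i$ with $|\ln\beta_i|>1/200$, set $\hat g\leftarrow T_{c_i,1/\beta_i}\hat g$.

An iteration needs two projections, at $Hy$ and at $Hd$. At the start of an iteration, write

$$P=I-P_{gL},\qquad p=Pd,\qquad \xi=P(y-d).$$

**Lemma 3** *We have $\Pi=P\Pi P$ and $\|\Pi-P\|_{op}\le0.02$. If Step 1 does not stop, then $\|Py\|_F\ge0.9$.*

*Proof* By Step 4 and $HH^*=Q_{He}$, the singular values of $H$ lie between $\exp(-1/200)$ and $\exp(1/200)$. Hence $\langle w,\Pi w\rangle=\operatorname{dist}(Hw,HgL)^2$ is within a factor $\exp(1/100)$ of $\langle w,Pw\rangle$. Since $\Pi$ is self-adjoint and vanishes on $gL$, the first two claims follow.

Similarly, $\|y-H^{-1}z\|_F\le\exp(1/100)\|Py\|_F$. As $y\succeq0.98e$, the inequality $\|Py\|_F<0.9$ would imply $z\succ0$. $\square$

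**Proposition 2** *In Algorithm 2 the pair $(g,y)$ stays admissible, and $\|\xi\|_F\le\eta/3$ at the start of every iteration. Every completed iteration satisfies*

$$\|p\|_F\ge0.89,\qquad 0.98\eta\le\theta\|p\|_F\le1.03\eta. \tag{4}$$

*Step 2 increases $\Phi$ by at least $\|p\|_F/200$. A reset with factor $\rho$ increases it by at least $|\ln\rho|/1000$.*

*Proof* We use induction, starting from $\xi=0$. Since $Py=p+\xi$ and $\Pi d=\Pi p$, Lemma 3 gives (4).

Step 2 subtracts $v=\Pi w\in(gL)^\perp$, where $w=\xi+\theta p$. We have

$$\|w\|_F\le1.37\eta,\qquad\|v-w\|_F\le0.03\eta,\qquad\|v\|_F\le1.4\eta.$$

So the eigenvalues of $\bar y=y-v$ lie in $[0.96,1.04]$, and Lemma 2(a) applies. Using $\langle y,v\rangle=\langle p+\xi,v\rangle$, we get

$$\langle y,v\rangle-\tfrac12\|v\|_F^2\ge(0.98-\tfrac13-0.03)\eta\|p\|_F-1.5\eta^2\ge0.59\eta\|p\|_F .$$

Multiplying by $\kappa$ gives the stated gain.

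On the interval crossed by a reset, $|\lambda-1|(1-\kappa\lambda)\ge0.02\cdot0.064>1/1000$. Since $\kappa/s=|(\ln s)'|$, integrating (3) gives the gain $|\ln\rho|/1000$.

It remains to bound the next $\xi$. Let $\bar y=\sum\lambda_ic_i$, let $y'=\sum\lambda_i'c_i$ be the result of Step 3, and let $T=\prod T_{c_i,\rho_i}$. Then $\|T\|_{op}\le1.02$. Each $\langle y,c_i\rangle$ lies in $[0.98,1.02]$, so

$$\sum(\lambda_i-\lambda_i')^2\le\sum\langle\bar y-y,c_i\rangle^2\le\|v\|_F^2.$$

The function $f(\lambda)=\lambda s(\lambda)$ has $|f'|\le0.172$ on $[0.96,1.04]$. Therefore

$$|\lambda_i'-\rho_i\lambda_i|=\frac{|f(\lambda_i')-f(\lambda_i)|}{s(\lambda_i')}\le0.18\,|\lambda_i'-\lambda_i|,$$

which gives $\|y'-T\bar y\|_F\le0.18\|v\|_F$.

The distance from $\bar y-(1-\theta)d$ to $gL$ is $\|w-v\|_F$, and the next $d$ is $(1-\theta)Td$. Thus the next $\xi$ has norm at most

$$0.18\cdot1.4\eta+1.02\cdot0.03\eta<\eta/3.\qquad\square$$

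## 5 Complexity Analysis

Lemma 1 and Proposition 1 immediately give our first result.

**Theorem 1** *If $L\cap\Omega\ne\emptyset$, Algorithm 1 solves (1) with at most $6\log_2(1/\delta_\infty)$ rank-one rescalings and at most $6\log_2(1/\delta_\infty)+1$ projections. For any $L$ and $0<\epsilon<1$, if it makes more than $6r\log_2(1/\epsilon)$ rescalings, then no $x\in L$ satisfies $\epsilon e\preceq x\preceq e$.*

For the orthant with $L=\ker A$, where $A\in\mathbb R^{m\times r}$ has full row rank, a rescaling is a rank-one change of $Ag^{-2}A^\top$. Maintaining the inverse of this matrix gives a total of $O(m^2r+mrD)$ arithmetic operations.

For the second algorithm, let

$$\omega=\max\{\lambda_{\min}(x):x\in L,\ \|x\|\le1\},\qquad \ell=\ln(2r/\omega).$$

Since $\delta_\infty\ge\omega^r$, we have $D\le r\ell$.

**Theorem 2** *If $L\cap\Omega\ne\emptyset$, Algorithm 2 solves (1) with $O(D)$ rank-one rescalings of $\hat g$ and $O(1+\min\{D,\sqrt{D\ell}\})$ projections. The constants are absolute.*

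*Proof* Consider $n$ completed iterations. Lemma 1 and Proposition 2 give

$$\sum_{t=1}^n\|p_t\|_F\le200D,\qquad\sum_{\text{resets}}|\ln\rho|\le1000D. \tag{5}$$

By (4), $n\le225D$.

Take $x\in L$ with $\omega e\preceq x\preceq e$. At the start of an iteration $s(y)\succeq0.98e$, so $0.98\,\omega\langle e,ge\rangle\le\langle s(y),gx\rangle\le r$. In a completed iteration, therefore,

$$0.89\le\|p\|_F\le\mu\langle e,ge\rangle\le\mu r/(0.98\,\omega).$$

As $\theta<0.012$, the final $\mu$ is at least $\omega/(2r)$. Hence $\sum\theta_t\le\ell$. By (4), (5) and the Cauchy–Schwarz inequality,

$$n^2\le\sum_t\|p_t\|_F\sum_t\|p_t\|_F^{-1}\le200D\cdot103\,\ell.$$

This step is a discrete form of the path length estimate in [14].

To count the rescalings, put $b=\hat gg^{-1}e$ and use the S-divergence [16]

$$\Psi(b)=\ln\det\tfrac{e+b}2-\tfrac12\ln\det b=\sum_i\ln\cosh\bigl(\tfrac12\ln\lambda_i(b)\bigr)\ge0.$$

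If $b\preceq b'$, then

$$0\le\ln\det(e+b')-\ln\det(e+b)\le\ln\det b'-\ln\det b,$$

because $\det(e+b)/\det b=\det(e+b^{-1})$ is nonincreasing in $b$.

A reset replaces $b$ by $\hat gg^{-1}(e+(\rho^{-1}-1)c)$. This point is comparable with $b$ and has determinant $\rho^{-1}\det b$. So $\Psi$ changes by at most $\frac12|\ln\rho|$. Each rescaling in Step 4 lowers $\Psi$ by at least $\ln\cosh(1/400)$. Since $\Psi$ starts at zero, (5) bounds their number by $O(D)$. $\square$

### 5.1 A Lower Bound for Semidefinite Cones

Let $V$ be the space of real symmetric $r\times r$ matrices. In this subsection each projection may use an arbitrary automorphism $gx=AxA^\top$.

Take orthonormal vectors $p_0,p_1,q_1,\dots,p_k,q_k\in\mathbb R^r$, and let $K_t$ be the span of those with index at most $t$. Put $\gamma_j=6^{-j/2}$ and $w_j=\sum_{i=0}^j\gamma_ip_i$. For $1\le j\le k$, define

$$a_j=\tfrac{\gamma_j^2}5(p_jp_j^\top-2q_jq_j^\top),\qquad b_j=\tfrac{\gamma_j^2}5(4p_jp_j^\top+2q_jq_j^\top),\qquad n_j=w_jw_j^\top-a_j .$$

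Our instance is $L=\{n_1,\dots,n_k\}^\perp$. The coefficients are chosen so that

$$a_j+b_j=\gamma_j^2p_jp_j^\top,\qquad\langle a_j,b_j\rangle=0,\qquad\operatorname{tr}a_{j-1}+\operatorname{tr}b_j=0\quad(j\ge2). \tag{6}$$

**Lemma 4** *This instance has $\delta_\infty\ge12^{-(2k+1)}$. No solution $x$ satisfies $p_k^\top xp_k=q_k^\top xq_k$.*

*Proof* Define $B$ on $K_k$ by $Bp_0=p_0$, $Bp_j=p_j-\sqrt6\,p_{j-1}$ and $Bq_j=q_j$. Then $Bw_j=\gamma_jp_j$, $\det B=1$ and $\|B\|_{op}^2\le(1+\sqrt6)^2<12$.

Let $x$ equal $B^\top B/12$ on $K_k$ and the identity on $K_k^\perp$. Then $0\prec x\preceq e$ and $\det x=12^{-(2k+1)}$. Moreover,

$$12\langle n_j,x\rangle=\gamma_j^2-\gamma_j^2(7-2)/5=0.$$

For the second claim, if $x\succ0$ and $p_k^\top xp_k=q_k^\top xq_k$, then $\langle a_k,x\rangle<0$. Hence $\langle n_k,x\rangle>0$. $\square$

For a query $(A,y)$, put $G=A^{-1}A^{-\top}$ and $Y=A^{-1}yA^{-\top}$. The answer is $y-A^{-\top}mA^{-1}$, where $m\in L^\perp$ is the unique solution of

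$$\operatorname{tr}(GmGn)=\operatorname{tr}(Yn)\qquad\text{for all }n\in L^\perp. \tag{7}$$

Call a symmetric matrix *$t$-blind* if its compression to $K_k$ is block diagonal, with an arbitrary block on $K_{t-1}$ and a multiple of the identity on $K_k\cap K_{t-1}^\perp$.

**Lemma 5** *If $G$ and $Y$ are $t$-blind, the answer depends only on the query and the vectors of index at most $t$.*

*Proof* In (7) we may replace $G$ and $Y$ by their compressions to $K_k$. The space $L^\perp$ is spanned by $n_1,\dots,n_t$ and the matrices

$$m_j=n_j-n_{j-1}=a_{j-1}+b_j+\gamma_j(p_jw_{j-1}^\top+w_{j-1}p_j^\top),\qquad j>t.$$

Blindness and (6) give $\operatorname{tr}(Ym_j)=0$.

For $i\le t$, the matrix $Gn_iG$ is supported on $K_t$. The compression of $m_j$ to $K_t$ is $a_t$ for $j=t+1$ and zero for larger $j$. Also, $Ga_tG$ is a multiple of $a_t$. We have $\langle n_i,a_t\rangle=0$ for $i<t$, and $\langle n_t,a_t\rangle=\langle b_t,a_t\rangle=0$. Hence $\operatorname{tr}(Gn_iGm_j)=0$ whenever $i\le t<j$.

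It follows that the solution of (7) with $L^\perp$ replaced by $\operatorname{span}\{n_1,\dots,n_t\}$ solves the whole system. $\square$

We now choose the vectors in response to the queries, by the resisting oracle method [17].

**Theorem 3** *Let $k\ge1$ and $r=1+4k\cdot8^k$. Every deterministic algorithm, even with arbitrary automorphisms as rescalings, needs at least $k$ projections on some $r\times r$ semidefinite instance with $\delta_\infty\ge12^{-(2k+1)}$. Thus, over all ranks, solving every instance with $\delta_\infty\ge\delta_0$ requires at least $\frac18\log_2(1/\delta_0)-2$ projections.*

*Proof* A symmetric form on a $d$-dimensional Euclidean space is a multiple of the inner product on some subspace of dimension at least $d/2$ (see [18]). Indeed, in the span of the $i$th largest and $i$th smallest eigenvectors, choose a unit vector whose Rayleigh quotient is the median eigenvalue. These vectors span such a subspace.

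Fix $p_0$ and let $U_0=p_0^\perp$. All vectors chosen after query $t$ will lie in a subspace $U_t\perp K_t$.

At query $t\le k-1$, pass to the part of $U_{t-1}$ orthogonal to $GK_{t-1}$ and $YK_{t-1}$. This loses at most $4k$ dimensions. Apply the observation above twice, so that both $G$ and $Y$ become scalar. Choose $p_t,q_t$ in the resulting subspace, and let $U_t$ be their orthogonal complement in it. Inductively,

$$\dim U_t\ge\tfrac14(\dim U_{t-1}-4k)-2\ge4k\cdot8^{k-t}.$$

For all later choices, $G$ and $Y$ are $t$-blind. By Lemma 5 we can answer the query now.

Suppose the algorithm returns $x$ after at most $k-1$ queries. Adding dummy queries, we may assume there were exactly $k-1$. Choose orthonormal $p_k,q_k\in U_{k-1}$ with $p_k^\top xp_k=q_k^\top xq_k$. By Lemma 4, $x$ is not a solution.

For the last claim, take $k=\lfloor(\log_{12}(1/\delta_0)-1)/2\rfloor$. $\square$

### 5.2 The Orthant

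Theorem 3 has no analogue for linear feasibility problems. Here $V=\mathbb R^r$, and $D$ denotes $\ln(1/\delta_0)$ for a given sufficiently small $\delta_0\le\delta_\infty$.

The upper bound collects violated constraints in rounds, an idea familiar from Clarkson [19]. Anstreicher [20] obtained a related saving, of a factor $\log r$ in the arithmetic cost of linear programming.

**Proposition 3** *On the orthant, $O(D/\log D)$ evaluations of $P_L$ suffice to solve (1).*

*Proof* Put $W=D^{1/3}$, $\tau=D^{-1/12}$ and $\psi(t)=t-1-\ln t$. Let $\psi_0$ equal $\psi$ on $[1/W,\infty)$, and continue it to the left by its second-order Taylor polynomial at $1/W$. Then $\psi_0$ is convex and nonnegative, $\psi_0''\le W^2$, and $\psi_0\le\psi$ on $(0,\infty)$.

For an index set $S$, define

$$F_S(x)=\tfrac12\|x-e\|_F^2+\sum_{i\notin S}\psi_0(x_i)+2\sum_{i\in S}\psi(x_i)\qquad(x\in L,\ x_S>0).$$

Evaluating at the point that defines $\delta_\infty$ shows that $0\le\min F_S\le3D$.

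*The algorithm.* Start with $S_1=\emptyset$. In round $j$, let $u^j$ be the minimizer of $F_{S_j}$. Compute $x^j\in L$ with value at most $\min F_{S_j}+1/(2W^2)$. By strong convexity, $\|x^j-u^j\|_F\le1/W$. Stop if the span of $x^1,\dots,x^j$ contains a positive vector. Otherwise set

$$J_j=\{i\notin S_j:x^j_i<\tau\},\qquad S_{j+1}=S_j\cup J_j,$$

and evaluate the columns $P_Le_i$ for $i\in J_j$.

*The cost of computing $x^j$.* The first two terms of $F_S$ form a $1$-strongly convex function with $\Lambda$-Lipschitz gradient, where $\Lambda=1+W^2$. Treat the last term and the constraint $x\in L$ by proximal steps. By the optimality condition, the proximal point of $z$ lies in $P_Lz+\operatorname{span}\{P_Le_i:i\in S\}$. It is therefore determined by one new projection.

One proximal gradient step from $e$ leaves an objective gap of at most $3\Lambda D$. A further $n$ accelerated steps multiply the gap by at most $2(1-\Lambda^{-1/2})^n$ [21, Theorem 10.42]. So $x^j$ costs $O(W\log D)$ projections.

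*The number of columns.* Let $\Delta_j=\min F_{S_{j+1}}-\min F_{S_j}$, so that $\sum\Delta_j\le3D$. Let $\chi_i$ be the tangent line of $\psi_0$ at $u^j_i$. Since $\nabla F_{S_j}(u^j)\perp L$, convexity gives

$$\Delta_j\ge\sum_{i\in J_j}\bigl[2\psi(u_i^{j+1})-\chi_i(u_i^{j+1})\bigr]. \tag{8}$$

For $i\in J_j$ we have $u^j_i\le2\tau$, so $\chi_i$ has slope $1-\sigma$ with $\sigma\ge1/(2\tau)$. It lies below the tangent of $\psi$ with this slope, which is $(1-\sigma)t+\ln\sigma$. Each bracket in (8) is therefore at least

$$\min_{t>0}\bigl[2\psi(t)-(1-\sigma)t-\ln\sigma\bigr]=2\ln\tfrac{1+\sigma}2-\ln\sigma\ge\ln\tfrac1{8\tau}.$$

Hence $O(D/\log D)$ columns are evaluated in total.

*The number of rounds.* If $i\in J_j$ and $u_i^j<0$, its bracket is also at least $W^2(u_i^j)^2/2$, because $u_i^{j+1}>0$. Consequently

$$x^j_i>-\tau\rho_j\quad(i\in J_j),\qquad\text{where }\rho_j=\frac{2\sqrt{1+\Delta_j}}{W\tau}.$$

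The vector $x^j$ is positive on $S_j$ and at least $\tau$ outside $S_{j+1}$.

Let $n=\lceil100\sqrt D\rceil$, and suppose that $2n$ rounds pass without stopping. For $j\le n$, consider

$$z=\sum_{l=j}^{2n}(\rho_{l+1}\cdots\rho_{2n})\,x^l .$$

Only the $l$th summand can be nonpositive on $J_l$. For $l>j$ it is outweighed there by the preceding summand. Thus $z$ is positive outside $J_j$. Since the algorithm has not stopped, $z_i\le0$ for some $i\in J_j$, and so $x_i^{2n}\le\rho_j\cdots\rho_{2n}$.

This product has at least $n$ factors. The mean of their squares is at most $4(1+3D/n)/\sqrt D$, which is below $\exp(-2)$ for large $D$. Hence $x_i^{2n}\le\exp(-n)$.

The sets $J_1,\dots,J_n$ are disjoint subsets of $S_{2n}$. We obtain $F_{S_{2n}}(x^{2n})\ge2n(n-1)>3D+1$, a contradiction. So there are $O(\sqrt D)$ rounds, and the total cost is $O(D^{5/6}\log D+D/\log D)$. $\square$

**Proposition 4** *For every $q\ge1$ and every deterministic algorithm, some orthant instance with $r=O(q)$ and $\ln(1/\delta_\infty)=O(q\log(2q))$ requires more than $q$ projections and rank-one rescalings in total.*

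*Proof* Suppose that only the coordinates in $S$ have been rescaled. Then $P_{gL}y=gx$, where $x$ minimizes $\|gx-y\|_F$ over $L$. The optimality condition gives

$$x=P_L(gy)-P_L\bigl((g^2-I)x\bigr)\in P_L(gy)+\operatorname{span}\{P_Le_i:i\in S\}.$$

Hence $q$ operations can be simulated by $q$ evaluations of $P_L$.

Put $m=2q+3$ and $n=2m+1$, and fix a unit vector $b\in\mathbb R^n$. For an orthogonal $n\times n$ matrix $U$, let $L\subset\mathbb R^{4n+1}$ consist of the vectors

$$\bigl(t,\ \ nt\mathbf 1\pm(u+Uu),\ \ \tfrac tn\mathbf 1\pm(u-Uu-tb)\bigr),\qquad t\in\mathbb R,\ u\in\mathbb R^n,$$

where each $\pm$ contributes two blocks.

For $t=0$ this parametrization is $\sqrt8$ times an isometry. Projecting onto its image takes one product with $U^\top$ and one with $U$. The space $L$ is spanned by this image and one known vector. Thus $q$ evaluations of $P_L$ take at most $2q+2$ products.

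From a solution, normalized to $t=1$, one reads off a vector $\hat u$ with

$$\|\hat u-U\hat u-b\|_2<1/\sqrt n. \tag{9}$$

We add a final request for $U\hat u$, making at most $m$ products.

We construct $U$ gradually as an isometry $A\to B$, starting from $A=B=\{0\}$. For $\beta\in\{0,1\}$ we keep a vector $u_\beta\in\mathbb Rb+A+B$, initially $b/2$, such that

$$\langle u_\beta,b\rangle=\tfrac12,\qquad\operatorname{dist}(u_\beta,A)=\tfrac12,\qquad\langle u_\beta,a\rangle=\langle u_\beta-\beta b,Ua\rangle\quad(a\in A). \tag{10}$$

These conditions imply $\|u_\beta-\beta b\|_2=\|u_\beta\|_2$ and $\operatorname{dist}(u_\beta-\beta b,B)=\frac12$. By linearity, there are two kinds of new request.

- For $Ua$ with a unit vector $a\perp A$, choose a unit vector $z$ orthogonal to $a,b,A,B$. Set $Ua=z$ and add $\langle u_\beta,a\rangle z$ to $u_\beta$.
- For $U^\top z$ with a unit vector $z\perp B$, choose a unit vector $a$ orthogonal to $z,b,A,B$. Set $Ua=z$ and add $\langle u_\beta-\beta b,z\rangle a$ to $u_\beta$.

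These choices are possible because $n>2m$. Each preserves (10) and increases $\|u_\beta\|_2^2$ by at most $1/4$. At the end, $\|u_\beta\|_2\le\frac12\sqrt{m+1}$.

By (10), we can extend $U$ to an orthogonal matrix with $Uu_1=u_1-b$. Taking $t=1$ and $u=u_1$ gives a point of $L$ with entries in $[1/n,2n]$. So $\delta_\infty\ge(2n^2)^{-(4n+1)}$.

On the other hand, $\hat u\in A$, so $\langle u_0,\hat u-U\hat u-b\rangle=-\frac12$. The residual therefore has norm at least $1/\sqrt{m+1}$, contradicting (9). $\square$

Combining these propositions with Theorems 1 and 3 answers the question of the introduction.

**Theorem 4** *Consider deterministic algorithms that solve all instances with $\delta_\infty\ge\delta_0$, of every rank. As $\delta_0\to0$, the least worst-case total of projections and rank-one rescalings is*

- *$\Theta(\log(1/\delta_0))$ for real semidefinite cones, and also for the class of all symmetric cones;*
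- *$\Theta(\log(1/\delta_0)/\log\log(1/\delta_0))$ for orthants.*

### 5.3 Comparisons with Earlier Algorithms

The table omits constant factors and additive constants.

| Method | Projections | Rank-one rescalings |
|---|---|---|
| Peña and Soheili [4] | $r^2D$ (orthant: $r^{3/2}D$) | $D$ |
| Zhang, Roos and Bai, as stated in [1] | $\min\{r^{3/2}D,\ r^3+r^2D\}$ | $D$ |
| Karmarkar's partial updating, orthant [7] | $D$ | $\sqrt r\,D$ |
| Path following with partial updating, orthant [9] | $\sqrt r\,\ell$ | $r\ell$ |
| Algorithm 1 | $D$ | $D$ |
| Algorithm 2 | $\min\{D,\sqrt{D\ell}\}$ | $D$ |

Since $D\le r\ell$, Algorithm 2 matches or improves every other row in both columns. Peña and Soheili state their bounds with the larger measure defined by the normalization $\|x\|_F^2=r$. This normalization implies $\langle e,x\rangle\le r$, so by Lemma 1 both of our algorithms satisfy the same bounds with that measure.

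These comparisons concern the two operation counts. We claim no improvement on the worst-case running times obtained with fast matrix multiplication, such as those in [12, 22].

## 6 Conclusion

The powers of $r$ in the iteration bounds of projection and rescaling methods can be removed entirely. The resulting bound $O(\log(1/\delta_\infty))$ is optimal for deterministic algorithms over semidefinite cones of unrestricted rank. Over orthants it can be improved by a factor of order $\log\log(1/\delta_\infty)$ and no more, when other computation is free. We do not know whether the lower bounds hold for randomized algorithms, or whether Theorem 3 holds with rank polynomial in $k$.
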